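\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\renewcommand{\Re}{\operatorname{Re}}
\begin{document}

\title[Null Controllability by Incompressible Flows of Finite Energy]{Null Controllability of an Advection-reaction-diffusion System by Incompressible Flows of Finite Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an advection-reaction-diffusion equation controlled by a square-integrable divergence-free velocity field, in a smooth bounded domain or a box of $\mathbb{R}^d$, $d\geq 2$. The diffusion and reaction coefficients are constant, and the source and the Dirichlet data are zero. Bounded velocities cannot drive a nonzero state to zero, by backward uniqueness. We prove that a velocity of finite energy can do so, in any given time, if and only if the initial state changes sign. The control can be taken bounded in $L^d$ uniformly in time, and smooth until the moment of extinction, when a single vortex collapses to a point. The same construction mixes any mean-zero state on the torus perfectly in finite time, at any fixed positive diffusivity. This disproves, for $1\leq p<d$, a lower bound conjectured by Bru\`e and Nguyen in terms of the $W^{1,p}$ norm of the flow. For initial states that are positive almost everywhere, the least energy needed to reduce the norm of the state to $\varepsilon$ is asymptotic to $4\nu|\Omega|\log(1/\varepsilon)$, where $\nu$ is the diffusivity, and a uniform wind attains it. We deduce the behavior of the optimal control problem of Glowinski, Song, Yuan and Yue, with final target zero, as the final penalty tends to infinity.
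\end{abstract}

\maketitle

\section{Introduction}
\subsection{Background and Motivation}
Stirring a fluid speeds up the decay of a substance that diffuses in it. The velocity multiplies the gradient of the state, so it acts as a bilinear control. Glowinski, Song, Yuan and Yue \cite{GSYY} studied an optimal control problem in which every divergence-free velocity of finite kinetic energy is admissible and the targets are enforced by penalties. Their experiments use a tracking penalty as large as $10^8$. This leads one to ask what becomes of the problem when a penalty tends to infinity. We consider the penalty on the final state, with the simplest target, zero. Does the optimal cost stay bounded? Equivalently, can a flow of finite energy remove the substance completely in finite time?

With additive controls, the heat equation can be driven to zero from any open set \cite{FI96,LR95}. With bilinear controls, the target zero is normally excluded by backward uniqueness, and exact controllability results concern nonzero trajectories, see e.g.\ \cite{ACU,DL}. For our equation, backward uniqueness holds for velocities in $L^2(0,T;L^\infty)$ \cite{BT73}. The admissible set of \cite{GSYY} is larger than this class, so the question remains.

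The same question is relevant to mixing on the torus. Without diffusion, flows of bounded energy can mix perfectly in finite time \cite{LLNMD}, while flows in $L^1(0,T;W^{1,p})$, $p>1$, cannot \cite{CDL}. With diffusion, Miles and Doering \cite{MD18}, following Poon \cite{Poon}, proved that the $L^2$ norm decays at most double exponentially if the velocity or its gradient is bounded. Rowan \cite{Rowan} attained this rate with a bounded flow on $\mathbb{T}^2$ and a particular initial state; see also \cite{KX} on decay under bounded drifts. Bru\`e and Nguyen \cite[Conjecture 0.6]{BN} conjectured a double exponential lower bound in terms of the $L^1(0,T;W^{1,p})$ norm of the flow, for $1\le p<\infty$. Convex integration gives distributional solutions that vanish in finite time \cite{MS20}, but these belong to classes in which the Cauchy problem is not uniquely solvable. We know of no earlier example in which the unique energy-class solution is extinguished by an incompressible flow of finite energy.

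\subsection{Model}
Let $d\geq2$, and let $\Omega\subset\mathbb{R}^d$ be either a bounded connected open set with smooth boundary or an open rectangular box. Let $\Gamma=\partial\Omega$, $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. The state equation is
\begin{equation}\label{state}
\left\{
\begin{aligned}
\partial_ty-\nu\Delta y+\bm v\cdot\nabla y+a_0y&=0&&\text{in }Q,\\
y&=0&&\text{on }\Sigma,\\
y(0)&=\phi,
\end{aligned}
\right.
\end{equation}
with constants $\nu>0$ and $a_0\in\mathbb{R}$, and a real function $\phi\in L^2(\Omega)$. The admissible controls form the space
$$
\mathcal U=\{\bm v\in[L^2(Q)]^d:\ \nabla\cdot\bm v=0\}.
$$
No boundary condition is imposed on $\bm v$, so uniform winds are admissible. With $\|\cdot\|$ the norm of $L^2(\Omega)$, the problem of \cite{GSYY} with final target zero is
\begin{equation}\tag{BCP}
\min_{\bm v\in\mathcal U}\ J_0(\bm v)+\frac{\alpha_2}{2}\|y(T)\|^2,\qquad
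J_0(\bm v)=\frac12\iint_Q\big(|\bm v|^2+\alpha_1|y-y_d|^2\big)dxdt,
\end{equation}
where $\alpha_1\ge0$, $\alpha_2>0$ and $y_d\in L^2(Q)$. We call $\bm v$ a \emph{null control} if $y(T)=0$. We say that $\phi$ \emph{changes sign} if both $\{\phi>0\}$ and $\{\phi<0\}$ have positive measure. We shall also consider (\ref{state}) on a flat torus $\mathbb{T}^d$, for states of mean zero.

\subsection{Goals and Difficulties}
We prove the following results.
\begin{enumerate}
\item A nonzero $\phi$ has a null control in $\mathcal U$ if and only if it changes sign (Theorem \ref{thm_main}). The control depends on $\phi$. It can be chosen with compact support in $\Omega$ and in
$$
L^\infty(0,T;L^d)\cap L^\infty(0,T;W^{1,d/2})\cap L^1(0,T;W^{1,p})\quad\text{for all }1\le p<d.
$$
Its kinetic energy is therefore bounded in time, and so is its enstrophy if $d\geq4$.
\item On $\mathbb{T}^d$, every state of mean zero has such a null control. Hence the conjecture of \cite{BN} is false for $1\le p<d$, in particular for $p=2$ and $d=3$ (Corollary \ref{cor_BN}).
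\item If $\phi$ changes sign, the value of (BCP) stays bounded as $\alpha_2\to\infty$. If $\phi>0$ a.e., it is asymptotic to $\nu|\Omega|\log\alpha_2$ (Theorems \ref{thm_cost} and \ref{thm_penalty}).
\end{enumerate}
Most of the work lies in constructing the null control, where two difficulties arise.

\subsubsection{Difficulties in Keeping the Energy Finite}
To vanish in finite time, the state must reach infinite frequency. Dimensional analysis suggests that doubling a frequency $k$ throughout the domain takes a velocity of order $k$ for a time of order $k^{-2}$, hence a fixed energy for each doubling. We stir only in a shrinking ball. A rapidly rotating vortex has a non-real eigenvalue, whose eigenfunction decays exponentially in space. The Appell transformation turns it into an exact solution carried by a vortex of radius $T_*-t$ and speed $(T_*-t)^{-1}$, up to constants. This step is modeled on pseudo-conformal blow-up for the Schr\"odinger equation \cite{W86}. The Appell transformation also underlies Escauriaza's counterexample to backward uniqueness in narrow cones without boundary conditions, see \cite{LS12}.

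\subsubsection{Difficulties in Reaching Zero Exactly}
This solution satisfies neither the boundary condition nor the initial condition, and any uncorrected error survives the collapse. We first remove the errors by an additive control, and then replace that control by a velocity, in the spirit of the fictitious control method \cite{CL14,DL}. The obstacle is incompressibility: $\bm v\cdot\nabla y$ is orthogonal to every function of $y$, which imposes one constraint for each level set at each time. We meet all these constraints exactly, by bending the level sets near the vortex without changing the volumes that they enclose. The amount of bending solves an ordinary differential equation whose independent variable is the level.

\subsection{Organization}
Section \ref{se:pre} treats well-posedness and initial states of one sign. The collapsing vortex is built in Section \ref{se:vortex}, and Section \ref{se:convert} converts additive controls into velocities. Null controllability is proved in Section \ref{se:null} and applied to (BCP) in Section \ref{se:penalty}. Section \ref{se:conclusion} lists some remaining questions.

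\section{Well-posedness and Initial States of One Sign}\label{se:pre}
This section fixes the notion of solution, recalls the controllability results that we use, and settles the case in which $\phi$ has one sign. Replacing $y$ by $e^{a_0t}y$, we take $a_0=0$ until the end of Section \ref{se:null}.

\subsection{Preliminaries}
For $\bm v\in\mathcal U$, a \emph{solution} of (\ref{state}) is a function
$$
y\in L^\infty(0,T;L^2(\Omega))\cap L^2(0,T;H_0^1(\Omega))\cap C([0,T];L^1(\Omega))
$$
with $y(0)=\phi$ that satisfies the equation in distributions. Note that $\bm v\cdot\nabla y\in L^1(Q)$. The continuity in time is automatic: if $y\in L^2(0,T;H_0^1)$ and $\partial_ty\in L^2(0,T;H^{-1})+L^1(Q)$, then $y\in C([0,T];L^1)$ \cite[Theorem 1.1]{Porretta}. The next lemma is standard.

\begin{lemma}\label{lem_wp}
For $\bm v\in\mathcal U$ and $\phi\in L^2(\Omega)$, problem (\ref{state}) has a unique solution. It satisfies $\|y(t)\|\le\|\phi\|$, and $y\ge0$ if $\phi\geq0$. If $\beta\in C^2(\mathbb{R})$ has bounded first and second derivatives, $\eta\in C^1(\overline\Omega)$, and $\beta'(0)\eta=0$ on $\Gamma$, then
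\begin{equation}\label{chain}
\int_\Omega\eta\big(\beta(y(t))-\beta(\phi)\big)dx=-\int_0^t\!\!\int_\Omega\big(\nu\nabla y\cdot\nabla(\eta\beta'(y))+\eta\,\bm v\cdot\nabla\beta(y)\big).
\end{equation}
If $\bm v_n\rightharpoonup\bm v$ in $\mathcal U$, then $y_n\to y$ in $L^2(Q)$ and $y_n(T)\rightharpoonup y(T)$ in $L^2(\Omega)$.
\end{lemma}
\begin{proof}
The advection term is skew-symmetric on $C_c^\infty(\Omega)$. Galerkin's method with basis functions in this space therefore gives a solution that satisfies the energy inequality.

Given any solution, mollify it in time to obtain $y^h$, and test the mollified equation with $\eta\beta'(y^h)\in H_0^1\cap L^\infty$. Along a subsequence, these test functions converge boundedly a.e., and in $L^2(H_0^1)$ on compact subintervals of $(0,T)$. Together with the continuity in $L^1$, this gives (\ref{chain}). If $\eta=1$ and $\beta(0)=\beta'(0)=0$, the last term vanishes, since $\beta(y)\in H_0^1$. Convex choices of $\beta$ then give uniqueness and positivity.

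Finally, $y_n$ is bounded in $L^\infty(L^2)\cap L^2(H_0^1)$, and $\partial_ty_n=\nabla\cdot(\nu\nabla y_n-\bm v_ny_n)$ is bounded in $L^2(H^{-m})$ for large $m$. The Aubin--Lions lemma and uniqueness give the last assertion.
\end{proof}

We use two known facts on additive controls. Let $\mathcal O\subset\Omega$ be open and nonempty. Let $\bm b$ be smooth on $\Omega\times[0,\tau]$, with support in a fixed compact subset of $\Omega$. Consider $\partial_tz-\Delta z+\bm b\cdot\nabla z=h$ with zero Dirichlet data.
\begin{enumerate}
\item[\textbf{N1}] There is a bounded linear map $z(0)\mapsto h$ from $L^2(\Omega)$ to $L^2(\mathcal O\times(0,\tau))$ such that $z(\tau)=0$.
\item[\textbf{N2}] If $\bm b=0$ and $\tau\le1$, its norm can be taken at most $e^{K/\tau}$, with $K=K(\Omega,\mathcal O)$.
\end{enumerate}
Both follow from the Carleman inequality of Fursikov and Imanuvilov; see \cite{FI96,FG06} for smooth domains and \cite{FI99} for the inequality on the torus. The case of a box follows from that of the torus: extend $z(0)$ by odd reflections, reflect $\bm b$, and antisymmetrize the solution and the control.

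\subsection{The Cost of Approaching Zero}
For $\varepsilon>0$, let
$$
E(\varepsilon)=\inf\Big\{\iint_Q|\bm v|^2dxdt:\ \bm v\in\mathcal U,\ \|y(T)\|\le\varepsilon\Big\}.
$$
The lower bound below uses the logarithm of the solution, as in Nash's work \cite{Nash}.

\begin{theorem}\label{thm_cost}
Suppose that $\phi\neq0$ does not change sign. Then
$$
4\nu\,|\{\phi\ne0\}|\le\liminf_{\varepsilon\to0}\frac{E(\varepsilon)}{\log(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{E(\varepsilon)}{\log(1/\varepsilon)}\le4\nu|\Omega|,
$$
and constant velocities suffice for the upper bound. In particular, $\phi$ has no null control in $\mathcal U$.
\end{theorem}
\begin{proof}
We may assume $\phi\ge0$. Suppose that $\|y(T)\|\le\varepsilon$, and set $\ell=\log(1+y/\varepsilon)$. For $\eta\in C_c^\infty(\Omega)$ with $0\le\eta\le1$, identity (\ref{chain}) with the weight $\eta^2$ gives
\begin{align*}
\int_\Omega\eta^2(\ell(T)-\ell(0))dx&=\iint_Q\big(\nu\eta^2|\nabla\ell|^2-\eta\nabla\ell\cdot(\eta\bm v+2\nu\nabla\eta)\big)dxdt\\
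&\ge-\frac1{4\nu}\iint_Q|\eta\bm v+2\nu\nabla\eta|^2dxdt.
\end{align*}
Since $\int_\Omega\ell(T)dx\le\varepsilon^{-1}\int_\Omega y(T)dx\le|\Omega|^{1/2}$, we obtain
$$
\big(\|\bm v\|_{L^2(Q)}+2\nu\sqrt T\|\nabla\eta\|\big)^2\ge4\nu\int_\Omega\eta^2\log(1+\phi/\varepsilon)dx-4\nu|\Omega|^{1/2}.
$$
Divide by $\log(1/\varepsilon)$, apply Fatou's lemma, and let $\eta\uparrow1$. This proves the lower bound.

For a constant vector $\bm v$, the solution is
$$
y(t)=e^{\bm v\cdot x/(2\nu)-|\bm v|^2t/(4\nu)}\,e^{\nu t\Delta}\big(e^{-\bm v\cdot x/(2\nu)}\phi\big),
$$
where $e^{t\Delta}$ is the Dirichlet heat semigroup. Hence
$$
\|y(T)\|\le\exp\Big(\frac{|\bm v|\operatorname{diam}\Omega}{2\nu}-\frac{|\bm v|^2T}{4\nu}\Big)\|\phi\|.
$$
The right side equals $\varepsilon$ for a speed with $|\bm v|^2T=(4\nu+o(1))\log(1/\varepsilon)$, and the energy is $|\Omega||\bm v|^2T$.
\end{proof}

\section{A Collapsing Vortex}\label{se:vortex}
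Here we construct an explicit solution that vanishes in finite time near the origin, together with coordinates adapted to its level sets. In Sections \ref{se:vortex}--\ref{se:null} we rescale time so that $\nu=1$. We write $B_r$ for the open ball of radius $r$ about the origin, and $O_\theta$ for the rotation of $\mathbb{R}^d$ by the angle $\theta$ in the first two coordinates.

\subsection{A Localized Eigenfunction}
For radial functions $\omega$ (real) and $R$ (complex), set
$$
\bm U(\xi)=\omega(|\xi|)(-\xi_2,\xi_1,0,\dots,0),\qquad Y(\xi)=(\xi_1+i\xi_2)R(|\xi|).
$$
The field $\bm U$ is divergence-free and orthogonal to $\xi$.

\begin{lemma}\label{lem_vortex}
There is $\mu_0=\mu_0(d)$ with the following property. For arbitrarily large $\kappa$, there are smooth $\bm U$ and $Y$ of this form, with $\bm U$ supported in $\overline{B_2}$, such that
\begin{equation}\label{eigen}
-\Delta Y+\bm U\cdot\nabla Y=\lambda Y\ \text{ in }\mathbb{R}^d,\qquad\lambda=\mu-i\vartheta,\quad0<\mu\le\mu_0,\quad\vartheta>0.
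\end{equation}
For large $r$, we have $R(r)\ne0$, and $R'/R$ is bounded with all its derivatives. Moreover, $\Re(R'/R)\to-\kappa$ as $r\to\infty$.
\end{lemma}
\begin{proof}
Equation (\ref{eigen}) reads $-R''-\frac{d+1}rR'+i\omega R=\lambda R$, which is a radial equation in $\mathbb{R}^{d+2}$. Choose a smooth radial $V\ge0$ that vanishes exactly on $\overline{B_1}$ and equals $1$ outside $B_2$. Consider $\mathcal L_A=-\Delta+iAV$ on radial functions in $L^2(\mathbb{R}^{d+2})$. If $(\mathcal L_A+1)u=f$, testing with $\bar u$ gives
$$
\|u\|_{H^1}\le\|f\|_{L^2},\qquad A\int V|u|^2\le\|f\|_{L^2}^2.
$$
Suppose that $A_n\to\infty$ and $f_n\rightharpoonup f$. These bounds show that $(\mathcal L_{A_n}+1)^{-1}f_n$ is precompact in $L^2$. Each limit vanishes outside $B_1$, and so equals the solution $Gf\in H_0^1(B_1)$ of $(1-\Delta)u=f$ in $B_1$. As $G$ is compact, it follows that $(\mathcal L_A+1)^{-1}\to G$ in operator norm.

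By the continuity of Riesz projections, for large $A$ the operator $\mathcal L_A$ has an eigenfunction $R$ whose eigenvalue $\lambda_A$ tends to the first Dirichlet eigenvalue of $B_1\subset\mathbb{R}^{d+2}$. Take $\omega=A(V-1)$ and $\lambda=\lambda_A-iA$. For $r>2$, the function $R$ is a nonzero multiple of $r^{-d/2}K_{d/2}(\gamma r)$, where $K_{d/2}$ is the modified Bessel function, $\gamma^2=-\lambda$ and $\kappa:=\Re\gamma\sim\sqrt{A/2}$. Hence $R'/R\to-\gamma$. The Riccati equation for $R'/R$ bounds its derivatives.
\end{proof}

\subsection{The Appell Transformation}
The collapse will take place at $t=0$. For $t<0$, put
$$
s=-1/t,\qquad\sigma=s^{d/2}e^{-\mu s},\qquad\bar{\bm v}(x,t)=s\bm U(sx).
$$
The function $s^{d/2}e^{s|x|^2/4}$ solves the heat equation and is constant along $\bar{\bm v}$. Since $ds/dt=s^2$, a direct computation gives, for any smooth $w$,
\begin{multline*}
(\partial_t-\Delta+\bar{\bm v}\cdot\nabla)\big[s^{d/2}e^{s|x|^2/4}w(sx,s)\big]\\
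=s^{2+d/2}e^{s|x|^2/4}(\partial_sw-\Delta w+\bm U\cdot\nabla w)(sx,s).
\end{multline*}
We take $w=\Re(e^{-\lambda s}Y)$. As $Y\circ O_\theta=e^{i\theta}Y$, the function
\begin{equation}\label{ybar}
\bar y(x,t)=\sigma e^{|\xi|^2/(4s)}\Re Y(\xi),\qquad\xi=sO_{\vartheta s}x,
\end{equation}
solves $\partial_t\bar y-\Delta\bar y+\bar{\bm v}\cdot\nabla\bar y=0$ in $\mathbb{R}^d\times(-\infty,0)$. From now on, $(\xi,s)$ and $(x,t)$ are always related in this way. Since $|Y|+|\nabla Y|\le Ce^{-3\kappa|\xi|/4}$, we have
\begin{equation}\label{ybar_decay}
|\bar y|+|\nabla\bar y|\le Cs\sigma e^{-\kappa s|x|/2}\qquad\text{for }|x|\le\kappa,\ s\ge1.
\end{equation}
Also,
\begin{equation}\label{vbar}
|\nabla^j\bar{\bm v}|\le Cs^{1+j}\mathbf 1_{\{|x|\le2/s\}},\qquad j=0,1.
\end{equation}

\subsection{Adapted Coordinates}\label{sub_coord}
Fix a vortex and a number $\delta>0$ such that
\begin{equation}\label{param}
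\kappa\ge8\delta,\qquad\kappa\delta\ge\mu_0,
\end{equation}
and set $\Lambda=e^{\kappa\delta s}$. Choose $r_1>2$ such that $R\neq0$ and $|(\log(r|R|))'+\kappa|\le\kappa/4$ for $r\ge r_1$. For $r=|\xi|\geq r_1$, define
$$
X^\infty(\xi)=|R(r)|\,O_{\arg R(r)}\,\xi,\qquad X(\xi,s)=e^{r^2/(4s)}X^\infty(\xi).
$$
Then $X_1^\infty+iX_2^\infty=Y$ and $\bar y=\sigma X_1$. The lengths $M_\infty(r)=|X^\infty|$ and $M_s(r)=|X|$ are radial. By (\ref{param}), for large $s$,
\begin{equation}\label{monotone}
-\tfrac54\kappa\le(\log M_s)'\le-\tfrac12\kappa\quad\text{and}\quad M_s\ge\Lambda^{-6}\qquad\text{on }[r_1,4\delta s].
\end{equation}
In polar coordinates, $X$ is the map $(r,e)\mapsto(M_s(r),O_{\arg R(r)}e)$. It is therefore a diffeomorphism from
$$
\mathcal S=\{r_1<|\xi|<4\delta s\}
$$
onto a spherical shell, and it exchanges the inner and outer boundaries. Likewise, $X^\infty$ is a diffeomorphism from $\{|\xi|>r_1\}$ onto a punctured ball. We write points of the target as $(c,q)\in\mathbb{R}\times\mathbb{R}^{d-1}$, with $q=(q_2,\dots,q_d)$.

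Let $W_\infty=\Re Y$. In the next lemma, $|\nabla W_\infty|^2$ and $\Delta W_\infty$ are computed in the variable $\xi$, and then regarded as functions of $(c,q)=X^\infty$.

\begin{lemma}\label{lem_box}
There are an interval $I=[-c_0,c_0]$ and closed boxes $\mathcal P_\pm\subset\{\pm q_2>0\}$, centered on the $q_2$-axis, such that $I\times\mathcal P_\pm\subset B_{M_\infty(r_1+2)}$ and the following holds. For each sign, there are smooth functions $\psi_1,\psi_2$ on $I\times\mathcal P_\pm$, vanishing for $q$ near $\partial\mathcal P_\pm$, such that for all $c\in I$
\begin{equation}\label{dual}
\begin{aligned}
\int_{\mathcal P_\pm}\psi_1\,\big(1,|\nabla W_\infty|^2,2\Delta W_\infty\big)dq&=(0,1,0),\\
\int_{\mathcal P_\pm}\psi_2\,\big(1,|\nabla W_\infty|^2,2\Delta W_\infty\big)dq&=(0,0,1).
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
Consider the segment $X^\infty=\pm\tau e_2$, $0<\tau<M_\infty(r_1+2)$. There $Y=\pm i\tau$ and $\bm U=0$, so (\ref{eigen}) gives $\Delta W_\infty=\mp\vartheta\tau$. Moreover, $0<|\nabla W_\infty|\le Cr|R|=C\tau$. Letting $\tau\to0$, we see that $1$, $\Delta W_\infty$ and $|\nabla W_\infty|^2$ are linearly independent on the segment, and hence on a compact subsegment. Let $\{0\}\times\mathcal P_\pm$ be a thin box around this subsegment. Choose three smooth functions of $q$, supported in the interior of $\mathcal P_\pm$, that are dual to these three functions at $c=0$. The matrix of pairings stays invertible for small $|c|$, and inverting it gives $\psi_1$ and $\psi_2$.
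\end{proof}

\section{Replacing an Additive Control by a Velocity Field}\label{se:convert}
We now show that, near $\bar y$, a very small additive control in the fixed annulus
$$
\mathcal A=\{\delta<|x|<2\delta\}
$$
can be replaced by a divergence-free velocity, with no change to the solution outside $B_{3\delta}$. We keep the notation of Section \ref{sub_coord}.

\subsection{Negligible Perturbations}
Let $|\varphi|_n(t)$ be the supremum over $x\in B_{4\delta}$ of all the derivatives of $\varphi$ in $(x,t)$ of order at most $n$. A triple $(\tilde y,\bm b,h)$, smooth on $B_{4\delta}\times[t_0,0)$, is called \emph{$n$-admissible} if, at every time,
\begin{equation}\label{adm}
\left\{
\begin{aligned}
&L\tilde y=h,\quad\text{where }L=\partial_t-\Delta+\bm b\cdot\nabla\text{ and }\nabla\cdot\bm b=0,\\
&\operatorname{supp}h(t)\subset\overline{\mathcal A},\qquad\textstyle\int h(t)dx=0,\\
&|\tilde y-\bar y|_n+|\bm b-\bar{\bm v}|_n+|h|_n\le\Lambda^{-n}.
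\end{aligned}
\right.
\end{equation}
A function constructed from such a triple is \emph{negligible} if, for every $j$, there are $n$ and $s_j$ such that its derivatives of order at most $j$ are bounded by $\Lambda^{-j}$ whenever the triple is $n$-admissible and $s\ge s_j$. It is \emph{tame} if the same holds with the bound $\Lambda^{C_j}$. We require that \emph{$n$ and $C_j$ depend only on $d$ and $j$}. The threshold $s_j$ may also depend on the vortex and on $\delta$, but not on the triple or on $t_0$. Throughout this section, $n$ and $-1/t_0$ are taken large in this sense.

Constants and powers of $s$ are at most $\Lambda$ for large $s$. Negligible functions therefore remain negligible under differentiation, integration in space over bounded sets, multiplication by tame functions, and composition with tame maps. The field $\bm b$, the functions $\sigma^{\pm1}$, and the changes of variables between $(x,t)$ and $(\xi,s)$ are tame; for $\sigma^{-1}$ we use (\ref{param}). The polar form of $X$, together with (\ref{monotone}) and Lemma \ref{lem_vortex}, shows that $X$ and its inverse are tame as well.

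Suppose that $y-\bar y$ is negligible. Take a tame cutoff $\chi$, compactly supported in $\mathcal S$ and equal to $1$ on
$$
\mathcal S'=\{r_1+1<|\xi|<3\delta s\},
$$
and put $Z^y=X+\chi\sigma^{-1}(y-\bar y)e_1$. The map $Z^y\circ X^{-1}$ differs from the identity by a negligible map with compact support. Hence $Z^y$ is a tame diffeomorphism from $\mathcal S$ onto $X(\mathcal S)$ with a tame inverse, and
\begin{equation}\label{Z}
|Z^y-X|\le\Lambda^{-1}|X|\ \text{ on }\mathcal S,\qquad y=\sigma Z_1^y\ \text{ on }\mathcal S'.
\end{equation}

\subsection{Balancing the Level Sets}
The next lemma changes $\tilde y$ near the vortex so that the residual becomes orthogonal to all functions of the state.

\begin{lemma}\label{lem_balance}
There are smooth negligible functions $h_\pm$ and $\zeta_\pm$, which vanish at every time at which $h(t)=0$, with the following properties.
\begin{enumerate}
\item[(a)] $h=h_++h_-$, and $h_\pm$ is supported in $\overline{\mathcal A}\cap\{\pm X_2\ge-|X|/2\}$.
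\item[(b)] $\zeta_\pm$ is supported in the preimage under $Z^{\tilde y}$ of a fixed compact subset of the interior of $I\times\mathcal P_\pm$.
\item[(c)] With $y=\tilde y+\zeta_++\zeta_-$ and $f_\pm=h_\pm+L\zeta_\pm$, we have $\int\theta(y)f_\pm dx=0$ at all times and for all $\theta\in C^\infty(\mathbb{R})$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: splitting $h$.} Let $\chi_++\chi_-=1$ be a smooth partition of unity in the variable $X/|X|$, with $\pm X_2\ge-|X|/2$ on the support of $\chi_\pm$. Let $\beta=\beta_0(|x|)\beta_1(X/|X|)$ be a nonnegative bump function supported in $\mathcal A\cap\{|X_2|\le|X|/2\}$. On each sphere, $X/|X|$ is a rotation of $x/|x|$. So $\int\beta dx$ does not depend on time, and we normalize it to $1$. Then
$$
h_\pm=\chi_\pm h-\beta\int\chi_\pm h\,dx
$$
satisfies (a) and has integral zero. Fix a sign, and define
$$
g(c,s)=-\sigma^{-1}s^{d-2}\int_{\{\tilde y>\sigma c\}}h_\pm dx.
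$$
In the coordinates $Z=Z^{\tilde y}$, this is an integral over the half-space $\{Z_1>c\}$, so $g$ is smooth and negligible. On the support of $h_\pm$ we have $|Z|\le2M_s(\delta s)\to0$. Since $h_\pm$ has integral zero, $g=0$ for $|c|\ge c_0/2$. By Fubini's theorem,
\begin{equation}\label{h_level}
\int\theta(\tilde y)h_\pm dx=-\sigma^2s^{2-d}\int_I\theta'(\sigma c)g(c,s)dc.
\end{equation}

\emph{Step 2: bending the level sets.} In this step, gradients are taken in $\xi$. Put $W=\tilde y/\sigma$, and use the coordinates $(c,q)=Z^{\tilde y}$ near $I\times\mathcal P_\pm$. Thus $W=c$, and we write $d\xi=\mathcal J\,dc\,dq$. As $s\to\infty$, these coordinates converge to $X^\infty$. If $n$ is large, the convergence holds for any prescribed number of derivatives in $(\xi,s)$, uniformly over the triples.

Let $a=(a_1,a_2)$ be a pair of smooth functions, supported in the interior of $I$ and small in $C^1$. Define $H=H(c,q)$ and then $W^a$ by
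\begin{equation}\label{bend}
\int_c^H\mathcal J(c',q)dc'=a_1(c)\psi_1(c,q)+a_2(c)\psi_2(c,q),\qquad W^a(H(c,q),q)=c.
\end{equation}
Here $H_c>0$, and $H=c$ near the boundary of the box. We extend $W^a$ by $W$ outside the box. By (\ref{bend}) and the first components of (\ref{dual}), the sets $\{W^a<c\}$ and $\{W<c\}$ have the same volume for every $c$. That is, $W^a$ and $W$ are equimeasurable.

Differentiating $W=H(W^a,q)$ gives $H_c\nabla W^a=\nabla W-\sum_jH_{q_j}\nabla q_j$. A change of variables then shows that, for every smooth $\varphi$,
\begin{equation}\label{flux}
\int\big(\varphi(W^a)|\nabla W^a|^2-\varphi(W)|\nabla W|^2\big)d\xi=\int_I\varphi(c)\,\mathcal D_s\big(c,a(c),a'(c)\big)dc,
\end{equation}
where
$$
\mathcal D_s=\int_{\mathcal P_\pm}\Big(\frac{\mathcal J}{H_c}\Big|\nabla W-\sum_jH_{q_j}\nabla q_j\Big|^2-\big(\mathcal J|\nabla W|^2\big)(c,q)\Big)dq.
$$
In the first term, $\mathcal J$, $\nabla W$ and $\nabla q_j$ are evaluated at the point with coordinates $(H,q)$. Thus $\mathcal D_s$ is a smooth function of $s$, of $c$, and of $(a,a')$ in a fixed neighborhood of $0\in\mathbb{R}^4$. It vanishes at $a=a'=0$. It converges, in the same sense as the coordinates, to the function $\mathcal D_\infty$ built from $W_\infty$ and $X^\infty$.

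We compute the linear part of $\mathcal D_\infty$. The first variation of $W^a$ at $a=0$ is $\dot W=-(a_1\psi_1+a_2\psi_2)/\mathcal J$. For $W=W_\infty$, integration by parts and (\ref{dual}) show that the first variation of the left side of (\ref{flux}) is
$$
-\int\dot W\big(\varphi'(W)|\nabla W|^2+2\varphi(W)\Delta W\big)d\xi=\int_I(\varphi'a_1+\varphi a_2)dc.
$$
As $\varphi$ and $a$ are arbitrary,
\begin{equation}\label{linear}
\mathcal D_\infty(c,a,a')=-a_1'+a_2+O(|a|^2+|a'|^2).
\end{equation}

\emph{Step 3: solving $\mathcal D_s=g$.} Fix $\beta_2\in C_c^\infty(-c_0/2,c_0/2)$ with integral $1$, and take $a_2=\eta\beta_2$ with an unknown number $\eta$. By (\ref{linear}) and the implicit function theorem, we can solve the equation $\mathcal D_s=g$ for $a_1'$ near the origin. We are led to the problem
\begin{equation}\label{ode}
a_1'-\eta\beta_2=-g+N(c,a_1,\eta,g,s),\qquad a_1(\pm c_0)=0.
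\end{equation}
The smooth function $N$ vanishes at $(a_1,\eta,g)=0$. Its gradient in these three variables is as small as we wish when they are small and $s$ is large. Any prescribed number of its derivatives are uniformly bounded if $n$ is large.

The linear problem $a_1'-\eta\beta_2=F$, $a_1(\pm c_0)=0$, has a unique solution, with $\eta=-\int_IF$ and $\|a_1\|_{C^1}+|\eta|\le C\|F\|_\infty$. By the contraction principle, (\ref{ode}) has a unique small solution for each $s$. It is smooth in $(c,s)$, and
$$
\|a_1\|_{C^1}+|\eta|\le C\|g(\cdot,s)\|_\infty.
$$
Differentiate (\ref{ode}) $j$ times in $s$. The terms from $N$ that contain $\partial_s^j(a_1,\eta)$ have small coefficients and can be absorbed. The term $\partial_s^jN$ is $O(|a_1|+|\eta|+|g|)$. Every other term has as a factor a derivative of $g$ or a lower derivative of $(a_1,\eta)$. By induction, and by using the equation for the derivatives in $c$, we find that $a$ is negligible.

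For $|c|\ge c_0/2$ we have $g=\beta_2=0$, so $a_1=0$ solves the equation there. By uniqueness for the initial value problem at $\pm c_0$, our solution vanishes there too. Hence $\zeta_\pm=\sigma(W^a-W)$ is smooth and negligible, and it satisfies (b). If $h(t)=0$, then $g$, $a$ and $\zeta_\pm$ vanish at that time.

\emph{Step 4: proof of (c).} We return to the variable $x$. The supports of $\zeta_+$, $\zeta_-$ and $h$ are pairwise disjoint, because the boxes are disjoint and correspond to bounded $|\xi|$. Let $y_\pm=\tilde y+\zeta_\pm$ and $\Theta'=\theta$. Since $L\tilde y=0$ on the support of $\zeta_\pm$,
\begin{align*}
\theta(y)L\zeta_\pm&=\theta(y_\pm)Ly_\pm-\theta(\tilde y)L\tilde y\\
&=L\big[\Theta(y_\pm)-\Theta(\tilde y)\big]+\theta'(y_\pm)|\nabla y_\pm|^2-\theta'(\tilde y)|\nabla\tilde y|^2.
\end{align*}
The function in brackets has compact support, and its integral is zero at all times by equimeasurability. As $\nabla\cdot\bm b=0$, the first term integrates to zero. By (\ref{flux}) and $\mathcal D_s=g$, the other two integrate to $\sigma^2s^{2-d}\int_I\theta'(\sigma c)g\,dc$. This cancels (\ref{h_level}), and $y=\tilde y$ on the support of $h_\pm$.
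\end{proof}

\subsection{Construction of the Velocity}
A balanced residual can be transported along the level sets, and this produces the velocity.

\begin{proposition}\label{prop_convert}
For every $k\geq1$ there is an integer $n(d,k)\ge k$ with the following property. Fix a vortex and $\delta$ satisfying (\ref{param}), and let $t_0<0$ be close enough to $0$, depending only on these data and on $k$. Then for every $n(d,k)$-admissible triple on $[t_0,0)$ there are smooth $y$ and $\bm v$ on $B_{4\delta}\times[t_0,0)$ such that
$$
\partial_ty-\Delta y+\bm v\cdot\nabla y=0,\qquad\nabla\cdot\bm v=0,\qquad|y-\tilde y|_k+|\bm v-\bm b|_k\le\Lambda^{-k}.
$$
Moreover, $(y,\bm v)=(\tilde y,\bm b)$ for $|x|\ge3\delta$, and also on every open time interval on which $h=0$.
\end{proposition}
\begin{proof}
Take $y$ and $f_\pm$ from Lemma \ref{lem_balance}, so that $Ly=f:=f_++f_-$, and let $Z=Z^y$. For a function $\varphi$ supported in $\mathcal S'$, define its density $\hat\varphi$ by $\varphi=|\det D_xZ|\,\hat\varphi\circ Z$, extended by zero. By (\ref{Z}) and property (c),
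\begin{equation}\label{slice}
\int\hat f_\pm(c,q)dq=0\qquad\text{for all }c.
\end{equation}
Let $\ell_\pm e_2$ be the center of $I\times\mathcal P_\pm$, so that $\pm\ell_\pm>0$. We move $\hat h_\pm$ into this box by the identity
\begin{equation}\label{shift}
\hat h_\pm-\hat h_\pm(\cdot-\ell_\pm e_2)=\partial_2\int_0^{\ell_\pm}\hat h_\pm(\cdot-\tau e_2)d\tau.
\end{equation}
By (a) and (\ref{Z}), each point $Z$ in the support of $\hat h_\pm$ satisfies
$$
\tfrac12M_s(2\delta s)\le|Z|\le2M_s(\delta s),\qquad\pm Z_2\ge-\tfrac23|Z|.
$$
For $\tau$ between $0$ and $\ell_\pm$, it follows that
$$
\tfrac13M_s(2\delta s)\le\tfrac23|Z|\le|Z+\tau e_2|<M_\infty(r_1+2).
$$
Since $M_s(3\delta s)\le\Lambda^{-1/2}M_s(2\delta s)$, the integral in (\ref{shift}) has compact support in $Z(\mathcal S')$.

The remaining part of $\hat f_\pm$ is $\hat h_\pm(\cdot-\ell_\pm e_2)+\widehat{L\zeta_\pm}$. It is supported in a fixed compact subset of the interior of $I\times\mathcal P_\pm$, and by (\ref{slice}) its integral in $q$ is zero for every $c$. It is therefore the divergence in $q$ of a field with compact support in the interior of that box. The usual proof of this fact integrates in one variable at a time and uses fixed bump functions, so it is linear and preserves negligibility. Altogether,
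$$
\hat f=\sum_{j=2}^d\partial_jF_j,
$$
with smooth negligible functions $F_j$ that have compact support in $Z(\mathcal S')$.

The field $\hat{\bm w}=(-\hat f,\partial_1F_2,\dots,\partial_1F_d)$ is divergence-free. By the Piola identity, so is
$$
\bm w=\sigma^{-1}|\det D_xZ|\,(D_xZ)^{-1}\,\hat{\bm w}\circ Z.
$$
This field is negligible and supported in $\mathcal S'$, and
$$
\bm w\cdot\nabla y=\sigma\bm w\cdot\nabla Z_1=|\det D_xZ|\,\hat w_1\circ Z=-f.
$$
Thus $\bm v=\bm b+\bm w$ has all the required properties.
\end{proof}

\section{Null Controllability}\label{se:null}
The null control is built in three stages. We obtain one trajectory that vanishes in finite time, enlarge it to an open set of initial states, and then steer $\phi$ into a multiple of that set. In this section $\Omega$ may also be $\mathbb{T}^d$. We write $\mathcal H$ for $L^2(\Omega)$ in the Dirichlet case, and for its subspace of functions of mean zero on the torus.

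\subsection{A Trajectory That Vanishes in Finite Time}
Place the origin at any point of $\Omega$, and fix $\rho>0$ with $\overline{B_{2\rho}}\subset\Omega$. The order in which the parameters are chosen matters. First put
$$
n_1=n(d,1),\qquad n_2=n(d,n_1+1),\qquad\delta=\frac{\rho}{64n_2}.
$$
Next let $K$ be the constant in \textbf{N2} for $\mathcal O=B_{\delta/2}$. Finally, choose the vortex in Lemma \ref{lem_vortex} so that (\ref{param}) holds, $\kappa\ge2\rho$ and $\kappa\rho\ge16K$.

\begin{lemma}\label{lem_traj}
For some $t_*<0$ there are a smooth divergence-free field $\bm v^*$ on $\Omega\times[t_*,0)$, supported in $\overline{B_{3\delta}}$, and a corresponding solution $y^*$ of the state equation, such that $\|y^*(t)\|\to0$ as $t\uparrow0$ and
\begin{equation}\label{close}
|y^*-\bar y|_{n_1}+|\bm v^*-\bar{\bm v}|_{n_1}\le\tfrac12\Lambda^{-n_1}.
\end{equation}
\end{lemma}
\begin{proof}
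Let $\chi_0\in C_c^\infty(B_{2\rho})$ equal $1$ on $B_\rho$, and let $F=-2\nabla\chi_0\cdot\nabla\bar y-\bar y\Delta\chi_0$. By (\ref{ybar_decay}), $\|F(t)\|\le Ce^{-\kappa\rho s/2}$ for $s\geq1$. We cancel this source by the method of \cite{LTT}.

For $j\ge1$, let $\tau_j=-2^{-j}$. Let $z_j$ vanish up to time $\tau_j$ and solve the heat equation with source $-F$ on $[\tau_j,\tau_{j+1}]$. Drive it to zero on $[\tau_{j+1},\tau_{j+2}]$ by \textbf{N2}, and extend it by zero afterwards. On $[\tau_j,\tau_{j+2}]$ we have $2^j\le s\le2^{j+2}$, so
$$
\|z_j(t)\|\le Ce^{4K2^j}e^{-\kappa\rho2^j/2}\le Ce^{-\kappa\rho s/16}.
$$
At most two of these functions are nonzero at any time. Hence $z=\sum_jz_j$ satisfies the same bound, and for $t>-1/2$ it solves $\partial_tz-\Delta z=-F$ outside $\overline{B_{\delta/2}}$. In particular, it solves the heat equation for $\delta/2<|x|<\rho$. By interior estimates on the time interval $[2t,t]$, each derivative of $z$ on $\{\delta\le|x|\le4\delta\}$ is bounded for large $s$ by
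\begin{equation}\label{zbound}
Cs^Ce^{-\kappa\rho s/32}=Cs^C\Lambda^{-2n_2}.
\end{equation}

Let $\chi_1\in C_c^\infty(B_{2\delta})$ equal $1$ near $\overline{B_\delta}$, and fix $\beta\in C_c^\infty(\mathcal A)$ with integral $1$. Set
\begin{gather*}
h^1=2\nabla\chi_1\cdot\nabla z+z\Delta\chi_1,\qquad m(t)=\int_t^0\!\!\int_\Omega h^1,\\
\tilde y=\chi_0\bar y+(1-\chi_1)z+m\beta,\qquad h=h^1+m'\beta-m\Delta\beta.
\end{gather*}
For large $s$ the field $\bar{\bm v}$ is supported in $B_\delta$, and therefore $\partial_t\tilde y-\Delta\tilde y+\bar{\bm v}\cdot\nabla\tilde y=h$ in $\Omega$. The function $h(t)$ is supported in $\mathcal A$ and has integral zero. By (\ref{zbound}), the triple $(\tilde y,\bar{\bm v},h)$ is $n_2$-admissible near $t=0$.

Apply Proposition \ref{prop_convert} with $k=n_1+1$, and extend the result by $(\tilde y,0)$ outside $B_{3\delta}$. This defines $(y^*,\bm v^*)$. The left side of (\ref{close}) is at most $2\Lambda^{-n_1-1}$, so (\ref{close}) holds for large $s$. The bounds above and (\ref{ybar_decay}) give $\|y^*(t)\|\to0$.
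\end{proof}

On the torus the mean of $y^*$ is conserved and tends to zero. So $y^*(t)\in\mathcal H$ in all cases.

\subsection{An Open Set of Null Controllable States}
We next linearize about $y^*$ and apply Proposition \ref{prop_convert} a second time.

\begin{lemma}\label{lem_open}
There are times $t_0<0$ arbitrarily close to $0$, and nonempty open sets $\mathcal B\subset\mathcal H$, with the following property. For each $y(t_0)\in\mathcal B$ there is a smooth divergence-free $\bm v$ on $\Omega\times[t_0,0)$ such that $\|y(t)\|\to0$ as $t\uparrow0$. This field is supported in $\overline{B_{3\delta}}$ and vanishes near $t_0$, and $|\bm v-\bar{\bm v}|_1$ is bounded.
\end{lemma}
\begin{proof}
Take $t_*<t_1<t_2<t_3<0$, so close to $0$ that Proposition \ref{prop_convert} applies with $k=1$ from time $t_1$ on. Let $L=\partial_t-\Delta+\bm v^*\cdot\nabla$.

\emph{Step 1: smooth additive controls.} Let $t'\in\{t_1,t_2\}$, and let $z(t')\in L^2(\Omega)$ be given. Divide $[t',t_3]$ into three equal parts. Let $z^f$ solve $Lz^f=0$ with this initial value. Let $z^c$ equal $z^f$ on the first part, be driven to zero during the second by \textbf{N1} from an open set $\mathcal O\Subset\mathcal A$, and vanish afterwards. Take $\chi_2\in C_c^\infty(\mathcal A)$ equal to $1$ near $\overline{\mathcal O}$, and a smooth function $\theta(t)$ equal to $1$ on the first part and to $0$ from the third on. Then $z=\chi_2\theta z^f+(1-\chi_2)z^c$ has the given initial value, vanishes at $t_3$, and satisfies
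$$
Lz=\chi_2\theta'z^f+[L,\chi_2](\theta z^f-z^c).
$$
By interior regularity, the right side is smooth and supported in a fixed compact subset of $\mathcal A\times(t',t_3)$. It depends linearly on $z(t')$, and continuously in every $C^j$ norm.

\emph{Step 2: the total mass of the control.} In the Dirichlet case, we claim that some $h_*\in C_c^\infty(\mathcal A\times(t_1,t_3))$ with $\iint h_*=1$ steers $0$ to $0$. Suppose that this is false. Minus the integral of the control of Step 1 on $(t_2,t_3)$ is a bounded linear functional of $z(t_2)$, say $\int_\Omega z(t_2)p_2\,dx$. Let $p$ solve
$$
-\partial_tp-\Delta p-\bm v^*\cdot\nabla p=0,\qquad p|_\Gamma=0,\qquad p(t_2)=p_2.
$$
Start from $z(t_1)=0$, apply any $h\in C_c^\infty(\mathcal A\times(t_1,t_2))$, and then return to zero by Step 1. The total control has integral zero, so
$$
\iint h=\int_\Omega z(t_2)p_2\,dx=\iint hp.
$$
Hence $p=1$ on $\mathcal A\times(t_1,t_2)$. The function $p-1$ solves the same parabolic equation, which has smooth coefficients. By unique continuation in space \cite{SS87}, $p=1$ on $\Omega\times(t_1,t_2)$. This contradicts the boundary condition and proves the claim.

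Now let $z_1\in\mathcal H$. Step 1 on $(t_1,t_3)$, corrected by a multiple of $h_*$, gives a control $h^1$ with $\iint h^1=0$ that steers $z_1$ to $0$. On the torus no correction is needed, because $z_1$ has mean zero. Add $m(t)\beta$ to the state, with $m$ and $\beta$ as in the proof of Lemma \ref{lem_traj}; here $m$ has compact support in $(t_1,t_3)$. We obtain $z$ and $h$ such that
$$
Lz=h,\qquad z(t_1)=z_1,\qquad z=0\text{ for }t\ge t_3,\qquad\int_\Omega h(t)dx=0\text{ for all }t.
$$
Moreover, $h$ is supported in $\mathcal A$ and vanishes on an interval $[t_1,t_1+2\epsilon]$ that does not depend on $z_1$.

\emph{Step 3: conversion.} By interior regularity, $|z|_{n_1}+|h|_{n_1}\le C\|z_1\|$ on $[t_1+\epsilon,t_3]$. If $\|z_1\|$ is small enough, (\ref{close}) shows that $(y^*+z,\bm v^*,h)$ is $n_1$-admissible on $[t_1+\epsilon,0)$. Proposition \ref{prop_convert} gives a pair $(y,\bm v)$ that agrees with $(y^*+z,\bm v^*)$ outside $B_{3\delta}$, for $t<t_1+2\epsilon$, and for $t>t_3$. Thus every state in an open ball $\mathcal B_1$ about $y^*(t_1)$ is driven to zero by a field that equals $\bm v^*$ near $t_1$ and near $0$.

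It remains to switch on $\bm v^*$ smoothly, by a cutoff in time, during a short interval $[t_0,t_1]$. The solution operator $S$ of this interval is a contraction. As $t_0\uparrow t_1$ it tends strongly to the identity, since the velocity stays bounded. So $\mathcal B=S^{-1}\mathcal B_1$ is open, and it contains $y^*(t_1)$ if $t_0$ is close to $t_1$.
\end{proof}

\subsection{Approximate Controllability up to a Factor}
Let $\mathcal R(\phi)$ be the set of all $\psi$ that can be approximated arbitrarily well in $L^2$ by states reached from $\phi$ in arbitrarily short times $t$, using divergence-free controls in $C_c^\infty(\Omega\times(0,t))$. The solution operators are contractions. Hence the relation $\psi\in\mathcal R(\phi)$ is transitive, and it is closed under $L^2$ limits of both $\phi$ and $\psi$. The set $\mathcal R(\phi)$ is also weakly closed, because $e^{\tau\Delta}$ is compact and tends strongly to the identity as $\tau\to0$.

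Write $\psi\prec\phi$ if the decreasing rearrangements satisfy $\int_0^m\psi^*\le\int_0^m\phi^*$ for $0\le m\le|\Omega|$, with equality at $m=|\Omega|$. We use two classical theorems.
\begin{enumerate}
\item[\textbf{R}] The weak closure in $L^2$ of the set of functions equimeasurable with $\phi$ is $\{\psi:\psi\prec\phi\}$; see \cite{Ryff,ATL}.
\item[\textbf{K}] If $\Pi$ is an orthogonal projection in $L^2(\Omega)$, then $(e^{\tau\Delta/n}\Pi)^n$ converges strongly to $e^{-\tau C}P$. Here $P$ is the orthogonal projection onto the closure of $H_0^1(\Omega)\cap\operatorname{Ran}\Pi$, and $C$ is the operator of the Dirichlet form restricted to that intersection; see \cite{Kato}.
\end{enumerate}

\begin{lemma}\label{lem_approx}
Suppose that $\phi\in\mathcal H$ changes sign, and let $\psi\in\mathcal H\cap C_c(\Omega)$. Then $\varepsilon\psi\in\mathcal R(\phi)$ for all small $\varepsilon>0$.
\end{lemma}
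\begin{proof}
In the first two steps, $\phi$ is arbitrary.

\emph{Step 1: rearrangements.} Let $\Phi_t$ be the flow of a smooth, compactly supported, divergence-free field $\bm u$. Use the control $\tau^{-1}\theta'(t/\tau)\bm u$, where $\theta$ is smooth, equal to $0$ near $0$ and to $1$ near $1$. For $\phi\in C_c^\infty$, the function $\phi\circ\Phi_{-\theta(t/\tau)}$ solves the equation up to an error that is bounded independently of $\tau$. Letting $\tau\to0$ and using density, we get $\phi\circ\Phi_{-1}\in\mathcal R(\phi)$ for all $\phi$.

Such flows approximate permutations of cubes, by a familiar argument (compare \cite{BG03}). Two congruent cubes with a common face form a product of a rectangle and a $(d-2)$-dimensional cube. Center the rectangle at the origin, and take a planar norm $N$, smooth away from $0$, whose unit ball almost fills it. All nonzero orbits of $\nabla^\perp N^2$ have the same period, and the map at half the period is $-\mathrm{id}$. Multiply this field by cutoffs in $N$ and in the other $d-2$ variables. The resulting divergence-free field exchanges the two cubes, up to a set of arbitrarily small measure.

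These exchanges generate all permutations of a face-connected family of grid cubes in $\Omega$. Two equimeasurable functions can be approximated by step functions that differ by such a permutation. So $\mathcal R(\phi)$ contains all functions equimeasurable with $\phi$, and \textbf{R} gives
\begin{equation}\label{major}
\phi'\prec\phi\quad\Longrightarrow\quad\phi'\in\mathcal R(\phi).
\end{equation}

\emph{Step 2: truncation in the Dirichlet case.} Let $D\Subset\Omega$ be a smooth open set. Let $\Pi$ replace a function on $\Omega\setminus D$ by its average over that set. Then $\Pi\phi\prec\phi$, so $(e^{\tau\Delta/n}\Pi)^n\phi$ can be reached approximately within time $2\tau$. A function in $H_0^1(\Omega)$ that is constant on $\Omega\setminus D$ vanishes there, so $H_0^1(\Omega)\cap\operatorname{Ran}\Pi=H_0^1(D)$. Applying \textbf{K} and then letting $\tau\to0$, we obtain
\begin{equation}\label{trunc}
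\mathbf 1_D\phi\in\mathcal R(\phi).
\end{equation}

\emph{Step 3: conclusion.} We first find $\phi_1\in\mathcal R(\phi)$ that is nonzero and has mean zero. On the torus, take $\phi_1=\phi$. In the Dirichlet case, $\phi$ changes sign, so there are sets of arbitrarily small positive measure on which $\phi\ne0$ and over which $\phi$ has integral zero. Rearrange such a set into a ball $D\Subset\Omega$ and apply (\ref{trunc}).

The function $m\mapsto\int_0^m\phi_1^*$ is concave, vanishes at $0$ and $|\Omega|$, and is not identically zero. It is thus at least $c\min(m,|\Omega|-m)$ for some $c>0$. Hence $\varepsilon\psi_1\prec\phi_1$ for every bounded $\psi_1$ of mean zero and all small $\varepsilon$. On the torus, take $\psi_1=\psi$ and use (\ref{major}). Otherwise, choose a smooth $D\Subset\Omega$ containing the support of $\psi$, and add a constant on $\Omega\setminus D$ to obtain $\psi_1$ of mean zero. Then (\ref{major}) and (\ref{trunc}) give $\varepsilon\psi\in\mathcal R(\phi)$.
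\end{proof}

\subsection{The Null Controllable States}
We can now state and prove the main result, for arbitrary $\nu>0$ and $a_0\in\mathbb{R}$.

\begin{theorem}\label{thm_main}
Let $d\geq2$ and $T>0$, let $\Omega$ be a smooth bounded domain or a box, and let $\phi\in L^2(\Omega)$ be nonzero. Then (\ref{state}) has a null control in $\mathcal U$ if and only if $\phi$ changes sign.

In that case, for any $x_0\in\Omega$, there are $T_*\in(0,T)$ and a null control $\bm v$ such that $\|y(t)\|\to0$ as $t\uparrow T_*$. This control is smooth on $\Omega\times[0,T_*)$, vanishes for $t\ge T_*$ and outside a compact subset of $\Omega$, and satisfies for some constant $C$
\begin{equation}\label{final}
|\nabla^j\bm v(x,t)|\le C+\frac{C}{(T_*-t)^{1+j}}\mathbf 1_{\{|x-x_0|\le C(T_*-t)\}},\qquad j=0,1,\quad t<T_*.
\end{equation}
On $\Omega=\mathbb{T}^d$, such a control exists for every nonzero $\phi\in L^2$ of mean zero.
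\end{theorem}
\begin{proof}
Necessity is contained in Theorem \ref{thm_cost}. For sufficiency, reduce to $a_0=0$, $\nu=1$ and $x_0=0$. Take $t_0>-T/2$ and $\mathcal B$ from Lemma \ref{lem_open}, and choose $\psi\in\mathcal B\cap C_c(\Omega)$. By Lemma \ref{lem_approx}, for some $\varepsilon>0$ a smooth compactly supported control steers $\phi$ into the open set $\varepsilon\mathcal B$ at a time $T_1<T/2$. The equation is linear in $y$, so a time translate of a control from Lemma \ref{lem_open} drives this state to zero at $T_*=T_1+|t_0|$. The two controls vanish near $T_1$, and hence join smoothly. Estimate (\ref{final}) follows from (\ref{vbar}), and it shows that $\bm v\in\mathcal U$. By uniqueness and continuity in time, the solution vanishes for $t\ge T_*$. On the torus, a nonzero function of mean zero changes sign, and the same construction applies.
\end{proof}

For $1\le p<\infty$, estimate (\ref{final}) gives
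\begin{equation}\label{norms}
\|\bm v(t)\|_{L^p}\le C+C(T_*-t)^{\frac dp-1},\qquad\|\nabla\bm v(t)\|_{L^p}\le C+C(T_*-t)^{\frac dp-2}.
\end{equation}
These are the bounds announced in the introduction.

Conjecture 0.6 of \cite{BN} asserts that, for smooth divergence-free fields on $\mathbb{T}^d$, $\phi\in H^1$ and $0<\nu<1$,
\begin{equation}\label{conj}
\|y(t)\|^2\ge\|\phi\|^2\exp\Big(-\frac{C_1}{\log^p(1/\nu)}\int_0^t\exp\Big(C_2\int_0^{t'}\|\nabla\bm v\|_{L^p}\Big)dt'\Big),
\end{equation}
where $a_0=0$, $C_1=C_1(\phi,p,d)$ and $C_2=C_2(p,d)$.

\begin{corollary}\label{cor_BN}
Let $d\geq2$, $1\le p<d$ and $\nu>0$, and let $\phi\in L^2(\mathbb{T}^d)$ be nonzero with mean zero. There is $M$ such that the infimum of $\|y(1)\|$, over smooth divergence-free fields with $\int_0^1\|\nabla\bm v\|_{L^p}dt\le M$, is zero. In particular, (\ref{conj}) is false for these $p$.
\end{corollary}
\begin{proof}
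Take the control of Theorem \ref{thm_main} with $T=1$. By (\ref{norms}), its gradient belongs to $L^1(0,1;L^p)$. Switch it off smoothly between a time $t'<T_*$ and $(t'+T_*)/2$. This does not increase the norm of the gradient, and $\|y(1)\|\le\|y(t')\|\to0$ as $t'\uparrow T_*$.
\end{proof}

\section{The Limit of a Large Penalty}\label{se:penalty}
We return to (BCP), with $\alpha_1$ and $y_d$ fixed. By Lemma \ref{lem_wp}, its tracking term is weakly continuous and bounded on $\mathcal U$, and optimal controls exist. Let $j(\alpha_2)$ be the optimal value.

\begin{theorem}\label{thm_penalty}
Let $d\geq2$, let $\Omega$ be a smooth bounded domain or a box, and let $\phi\ne0$.
\begin{enumerate}
\item[(i)] If $\phi$ changes sign, then $J_0$ attains its minimum over the null controls, and $j(\alpha_2)$ tends to this minimum as $\alpha_2\to\infty$. Every sequence of optimal controls with $\alpha_2\to\infty$ has a subsequence that converges strongly in $L^2(Q)$ to a minimizing null control. The norms of these optimal controls in $L^2(0,T;L^\infty(\Omega))$ tend to infinity.
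\item[(ii)] If $\phi$ does not change sign, then
$$
\nu\,|\{\phi\ne0\}|\le\liminf_{\alpha_2\to\infty}\frac{j(\alpha_2)}{\log\alpha_2}\le\limsup_{\alpha_2\to\infty}\frac{j(\alpha_2)}{\log\alpha_2}\le\nu|\Omega|.
$$
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $j_\infty$ be the infimum of $J_0$ over the null controls. It is finite by Theorem \ref{thm_main}, and $j(\alpha_2)\le j_\infty$. Optimal controls $\bm u_n$ are therefore bounded in $\mathcal U$, and their final states tend to zero. By Lemma \ref{lem_wp}, the weak limit $\bm u$ of any weakly convergent subsequence is a null control. Along this subsequence,
$$
j_\infty\le J_0(\bm u)\le\liminf J_0(\bm u_n)\le\limsup J_0(\bm u_n)\le\lim_{\alpha_2\to\infty}j(\alpha_2)\le j_\infty.
$$
All these quantities are equal. Hence the $L^2(Q)$ norms converge, and the convergence is strong. If a subsequence were bounded in $L^2(0,T;L^\infty)$, there would be a null control in that space. This is impossible by backward uniqueness \cite{BT73}: if $\|\partial_ty-\nu\Delta y\|\le k(t)\|y\|_{H^1}$ with $k\in L^2(0,T)$, and $y(T)=0$, then $y=0$.

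(ii) The tracking term is bounded, so $j(\alpha_2)\le\frac12E(\alpha_2^{-1/2})+C$. Theorem \ref{thm_cost} then gives the upper bound. That bound implies that the optimal state satisfies $\|y(T)\|\le\varepsilon$, with $\varepsilon=(C\log\alpha_2/\alpha_2)^{1/2}$. Hence $j(\alpha_2)\ge\frac12E(\varepsilon)$, and Theorem \ref{thm_cost} gives the lower bound.
\end{proof}

\section{Conclusion and Outlook}\label{se:conclusion}
For the homogeneous Dirichlet problem in dimension $d\geq2$, preservation of sign is the only obstruction to null controllability by incompressible flows of finite energy. States that change sign can be extinguished by a collapsing vortex. For states that are positive almost everywhere, the cost of approaching zero is logarithmic, and no flow improves on a uniform wind to leading order.

Several questions remain. Our proof does not estimate the least energy of a null control in terms of $\phi$, $\nu$ and $T$. It does not decide whether extinction is possible for flows in $L^1(0,T;W^{1,p})$ with $d\le p<\infty$, or for flows of bounded enstrophy in dimensions two and three. The two constants in Theorem \ref{thm_cost} differ when $\phi$ vanishes on a set of positive measure, and we do not know the true constant in that case. Finally, Theorem \ref{thm_penalty}(i) shows that optimal controls lose all pointwise bounds as the penalty grows. It would be of interest to learn, for instance with the conjugate gradient method of \cite{GSYY} on adapted meshes, whether they do so by forming vortices.

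\end{document}
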